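# Active Sequential Hypothesis Testing at Fixed Accuracy: The Set-Size Law of Visual Search and the $L_1$ Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—An observer must identify the one odd image among $W$, looking at one location per time slot. The two images produce independent observations with known densities $f_1$ and $f_2$, and either may be the odd one. We show that for all $f_1\ne f_2$, all $W\ge3$ and every error tolerance $\alpha$, the least expected delay is $\kappa[(1-\alpha)W+O(\log(W/\alpha))]$, with an explicit $\kappa$ and an absolute implied constant. When both relative entropies are finite, we also find the asymptotically optimal value of every moment as $W\to\infty$ and $\alpha\to0$ at any relative rate. The speed $1/\kappa$ lies between $\int(\sqrt{f_1}-\sqrt{f_2})^2$ and $\int|f_1-f_2|$. For independent Poisson neurons, if the oddball evokes at least as much total activity as the distractor, the speed per unit time is at most the $L_1$ distance between the firing rate vectors. It tends to that distance for short slots if, in addition, every neuron that distinguishes the images is silent for one of them.**

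## I. Introduction

Sripati and Olson [1] compared two measurements on pairs of images.

(1) Human subjects saw one image among five copies of the other, and the time they took to report the side of the oddball was recorded.

(2) Monkeys saw each image alone, and the firing rates of neurons in the inferotemporal cortex were recorded.

The speed of the human search was strongly correlated ($r=0.95$) with the $L_1$ distance between the two firing rate vectors.

Vaidhiyan, Arun and Sundaresan [2] asked which distance an optimal observer would follow. They posed the task as an active sequential hypothesis testing (ASHT) problem, fixed the number $W$ of locations, and let the error probability $\alpha$ vanish. This led to a neuronal metric built from relative entropies. Their later study [3] found comparable correlations for the two metrics, and noted that no decision-theoretic basis for $L_1$ was known.

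We keep their model but do not require the error probability to vanish. Their limit measures the time needed to confirm an oddball that has already been found. In a large display at fixed accuracy, almost all the time goes into finding it. We determine that time, and the $L_1$ distance appears in the answer.

*a) Prior Work:* Chernoff [4] founded the theory of ASHT, and Naghshvar and Javidi [5] developed it further. The optimality theorems for search in [2], [3] and in Cohen and Zhao [6] hold for fixed $W$ as $\alpha\to0$.

For Brownian observations and a known target, Posner and Rumsey [7] and Zigangirov [8] computed the delay of the policy that always observes the likeliest location. Ernst, Rogers and Zhou [9] showed that it is not optimal for every prior. Its optimality for the uniform prior was recently proved in [10].

Lai et al. [11], Malloy et al. [12], and Chandrasekaran and Karp [13] studied search in an unlimited supply of independent items. There a rejected item need never be revisited. With a single oddball revisits are in general necessary, and they affect the leading constant.

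We borrow several ideas. Lemma 2.2(a) is a one-sided form of the Wald–Wolfowitz theorem [14]. Our scanning rule is an index policy, ranked by running minima as in Weber's proof of the Gittins theorem [15]. Describing a search by a concave detection function is standard in search theory [16]. The constant $L$ below is Lorden's $L$-number [17].

*b) Our contribution:* Within the model of [2] we prove three results.

- For any two distinct observation laws, we find the optimal expected delay at every $W\ge3$ and $\alpha$, up to a logarithmic remainder (Theorem 2.6). To our knowledge the sharp coefficient of $W$ was not known for general laws.
- For finite relative entropies, we find all optimal moments and the limit law of the delay as $W\to\infty$ and $\alpha\to0$ (Theorem 2.7). The metric of [2] governs the range $\log(1/\alpha)\gg W$, and a different metric governs $\log(1/\alpha)\ll W$.
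- We place the new metric between the squared Hellinger and $L_1$ distances (Theorem 3.1). For independent Poisson neurons and short slots, we show that it is comparable to the $L_1$ distance of [1] exactly when the neurons are sufficiently selective (Corollary 3.3).

*c) Organization:* Sections II-A to II-C describe the problem. Section II-D proves the lower bounds, and Section II-E gives policies that meet them. Section III studies the resulting neuronal metric.

## II. The ASHT Problem

### A. Basic Notation

There are $W\ge3$ locations, two images $I_1,I_2$, and $2W$ hypotheses. For $1\le i\le W$,

$$H_i:\ I_1\text{ is at location }i\text{ and }I_2\text{ is elsewhere},$$
$$H_{W+i}:\ I_2\text{ is at location }i\text{ and }I_1\text{ is elsewhere}.$$

A look at a location takes one slot. It returns an observation with density $f_1$ or $f_2$, according to the image there, independently of the past.

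A policy chooses its looks from the past observations and its own randomization. It stops after $\tau$ looks and announces $d\in\{1,\dots,2W\}$. Write $P_i$ for probability under $H_i$. Let $\tau_{\rm o}$ and $\tau_{\rm d}$ count the looks at the oddball and at the distractors. We may regard each location as holding an independent i.i.d. *tape*, whose next entry is revealed by each look.

Consider one tape $X_1,X_2,\dots$. Let $\mathsf P$ and $\mathsf Q$ be its laws under $f_1$ and $f_2$, and put

$$Z_n=\prod_{l=1}^n\frac{f_1(X_l)}{f_2(X_l)},\qquad M_n=\min_{0\le l\le n}Z_l,\qquad M=\inf_n Z_n .$$

Here $Z_0=1$. The ratio may equal $0$ under $\mathsf Q$ and $\infty$ under $\mathsf P$.

### B. Assumptions

(I) The densities $f_1$ and $f_2$ define different distributions.

(II) The relative entropies $D_1=D(f_1\|f_2)$ and $D_2=D(f_2\|f_1)$ are finite.

We assume (I) throughout. Only Theorem 2.7 needs (II).

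By (I), $\beta=\int\sqrt{f_1f_2}<1$. Put $n_0=1/(1-\beta)$. Then

$$E_{\mathsf Q}Z_n^{1/2}=E_{\mathsf P}Z_n^{-1/2}=\beta^n,\qquad E_{\mathsf Q}M_n\le\beta^n. \tag{1}$$

The process $Z_n$ is a $\mathsf Q$-supermartingale, while $Z_n^{-1}$ and $Z_n^{-1/2}$ are $\mathsf P$-supermartingales. Markov's inequality and the maximal inequality give

$$\mathsf Q(Z_n>1)\le\beta^n,\qquad \mathsf P(Z_l\le1\text{ for some }l\ge n)\le\beta^n, \tag{2}$$

$$\mathsf Q(\sup_n Z_n\ge x)\le1/x,\qquad \mathsf P(M\le z)\le z. \tag{3}$$

Under $\mathsf P$ we have $Z_n\to\infty$ almost surely, so $M$ is positive and attained.

### C. Performance Criterion

For $0<\alpha<1$, let $\Delta(\alpha)$ be the set of policies that, under each of the $2W$ hypotheses, stop almost surely and err with probability at most $\alpha$. Let $\bar P$ and $\bar E$ refer to a display in which $I_1$ is odd and its location is uniform. We study

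$$J_m(W,\alpha)=\inf_{\pi\in\Delta(\alpha)}\bar E[\tau^m],\qquad m\ge1.$$

Statements for the case where $I_2$ is odd follow by exchanging $f_1$ and $f_2$.

*Definition 2.1:* For $z>0$ let

$$u(z)=\sum_{n\ge0}\mathsf Q(M_n\ge z).$$

This is the mean number of looks at a distractor until its likelihood ratio falls below $z$. Define

$$\frac1L=\int_0^1u(z)\,dz,\qquad G(s)=L\int_0^1(u(z)-s)^+\,dz .$$

Let $\xi\ge0$ be a random variable with $\Pr(\xi>s)=G(s)$, and let

$$\kappa=E\xi=\frac{\int_0^1u(z)^2\,dz}{2\int_0^1u(z)\,dz}. \tag{4}$$

The function $u$ is nonincreasing and left-continuous, and it vanishes for $z>1$. By (1), $1/L=\sum_nE_{\mathsf Q}M_n$ lies in $[1,n_0]$. The function $G$ is convex, nonincreasing and Lipschitz, with $G(0)=1$. The moments of $\xi$ are $E\xi^m=\frac{L}{m+1}\int_0^1u^{m+1}$.

### D. Lower Bound

We begin with a single location. A stopping time $\sigma$ says when to abandon it. The cost is $E_{\mathsf Q}\sigma$ on a distractor, and the oddball is missed with probability $\mathsf P(\sigma<\infty)$. We allow $\sigma$ to use a random seed that is independent of the tape and has the same law under $\mathsf P$ and $\mathsf Q$.

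*Lemma 2.2:* For every $s\ge0$ the following hold.

(a) $G(s)=\inf\{\mathsf P(\sigma<\infty):E_{\mathsf Q}\sigma\le s\}$.

(b) Let $M$ have its law under $\mathsf P$, and let $V$ be an independent uniform variable on $[0,1]$. Then $\tilde\xi=Vu(M)+(1-V)u(M+)$ satisfies $\Pr(\tilde\xi>s)\le G(s)$.

(c) $G(s)\le e^{-Ls}$. In particular, $\kappa\le1/L\le n_0$.

*Proof:* For $x\ge0$ define $v_0(x)=0$ and

$$v_{j+1}(x)=\min\{x,\ 1+E_{\mathsf Q}v_j(xZ_1)\}.$$

These functions are concave in $x$ and increase with $j$. By induction, $v_j(x)\le\sqrt{n_0x}$: use $x\le\sqrt{n_0x}$ for $x\le n_0$, and $1+\beta\sqrt{n_0x}\le\sqrt{n_0x}$ for $x\ge n_0$. The limit $v$ is concave, obeys the same bound, and is a fixed point of the recursion.

The continuous convex function $x-1-E_{\mathsf Q}v(xZ_1)$ equals $-1$ at zero and tends to infinity. It therefore has a unique zero $x^*$. Hence $v(x)=x$ for $x\le x^*$, and $v(x)=1+E_{\mathsf Q}v(xZ_1)$ for $x\ge x^*$.

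Fix $z\in(0,1]$ and put $x=x^*/z$. The process $n+v(xZ_n)$ is a $\mathsf Q$-submartingale, with zero drift when $Z_n\ge z$. Suppose $E_{\mathsf Q}\sigma<\infty$. Stop the process at $\sigma\wedge n$ and let $n\to\infty$. Since $E_{\mathsf Q}v(xZ_n)\le\sqrt{n_0x}\,\beta^n\to0$, we obtain

$$v(x)\le E_{\mathsf Q}[\sigma+v(xZ_\sigma)]\le E_{\mathsf Q}[\sigma+xZ_\sigma]\le E_{\mathsf Q}\sigma+x\,\mathsf P(\sigma<\infty).$$

With $h(z)=v(x)/x$, this reads

$$\mathsf P(\sigma<\infty)+\frac z{x^*}E_{\mathsf Q}\sigma\ge h(z). \tag{5}$$

Equality holds for the two rules

$$\sigma_z=\inf\{n\ge0:Z_n<z\},\qquad \sigma_z^+=\inf\{n\ge0:Z_n\le z\},$$

because they continue only when $Z_n\ge z$ and stop only when $Z_n\le z$. Their means under $\mathsf Q$ are $u(z)$ and $u(z+)$. Their miss probabilities are $\mathsf P(M<z)$ and $\mathsf P(M\le z)$.

It follows that $h(z)=\min_{0<y\le1}\{\mathsf P(M<y)+zu(y)/x^*\}$, with the minimum attained at $y=z$. So $h$ is concave, with supergradient $u(z)/x^*$ at $z$. Also $h(0+)=0$ and $h(1)=1$. Therefore

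$$1/x^*=L,\qquad h(z)=L\int_0^zu .$$

If $E_{\mathsf Q}\sigma\le s$, then (5) gives $\mathsf P(\sigma<\infty)\ge\sup_zL\int_0^z(u-s)=G(s)$. This is one half of (a).

Now let $z$ be the Lebesgue measure of $\{y\in(0,1]:u(y)>s\}$. If $z=0$, then $u\le s$ and $G(s)=0$. In that case $\tilde\xi\le s$, and the rules $\sigma_y$ with $y\downarrow0$ complete (a).

If $z>0$, write $s=wu(z)+(1-w)u(z+)$ with $w\in[0,1]$. Use $\sigma_z$ with probability $w$, and $\sigma_z^+$ otherwise. This rule has mean $s$. By the equality cases of (5), its miss probability is

$$\mathsf P(M<z)+(1-w)\mathsf P(M=z)=h(z)-Lzs=G(s). \tag{6}$$

This proves (a). The event $\tilde\xi>s$ requires either $M<z$, or $M=z$ and $V>w$. So (6) also proves (b).

Finally, (3) and (6) give $G(s)\le z$, and the right derivative of $G$ at $s$ is $-Lz$. Thus $G'\le-LG$ almost everywhere, which proves (c). ■

The next result transfers this trade-off to any policy on the whole display.

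*Proposition 2.3:* For every policy, every integer $k\ge1$ and every $t\ge0$,

$$\bar P(d\text{ is correct},\ \tau_{\rm d}\le t)\le1-G\Big(\frac{t+k}W+n_0\beta^k\Big)+\beta^k. \tag{7}$$

*Proof:* Extend the policy so that, after deciding, it looks $k$ more times at the location it has named. Count the looks at each location only up to $k$. Abort the run just before any look that would raise the sum of these capped counts above $t+k$.

Let $\sigma_a$ be the final capped count at location $a$. Then $\sum_a\sigma_a\le t+k$. Under $H_a$, the event $\{d=a,\ \tau_{\rm d}\le t\}$ causes no abort, and so it implies $\sigma_a=k$.

Whether entry $n+1$ of tape $a$ is ever requested is determined by its first $n$ entries, the other tapes, and the policy's randomization. Hence $\sigma_a$ is a stopping time for tape $a$, with the other tapes and the randomization as its seed.

Let $P_0$ describe the display with $I_2$ at every location. The seed has the same law under $P_0$ and $P_a$. Tape $a$ has law $\mathsf Q$ under $P_0$ and law $\mathsf P$ under $P_a$.

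Put $\sigma_a'=\sigma_a$ if $\sigma_a<k$, and $\sigma_a'=\inf\{n\ge k:Z_n\le1\}$ otherwise. By (2),

$$E_0\sigma'_a\le E_0\sigma_a+n_0\beta^k,\qquad P_a(\sigma'_a<\infty)\le P_a(\sigma_a<k)+\beta^k .$$

Lemma 2.2(a) gives $P_a(\sigma_a<k)\ge G(E_0\sigma_a+n_0\beta^k)-\beta^k$. Average over $a$, and use the convexity and monotonicity of $G$. ■

*Proposition 2.4:* $J_1(W,\alpha)\ge(1-\alpha)\kappa W-13n_0\log W$.

*Proof:* Since $\kappa\le n_0$, we may assume $1-\alpha\ge1/W$. Take $\pi\in\Delta(\alpha)$ with $\mu=\bar E\tau<\infty$. Let $k=\lceil3n_0\log W\rceil$, so that $\beta^k\le W^{-3}$.

Build a new policy from independent rounds. In each round, permute the locations uniformly at random, run $\pi$, and take $k$ further looks at the location it names. If the likelihood ratio of those $k$ looks exceeds one, stop and declare that the oddball is $I_1$ at that location.

Under each $H_i$ with $i\le W$, a round has mean length $\mu+k$. By (2), it ends in a correct declaration with probability at least $c=(1-\alpha)(1-W^{-3})$, and in a wrong one with probability at most $W^{-3}$. By Wald's identity the new delay $\tau'$ satisfies $\bar E\tau'\le(\mu+k)/c$. The new error probability is at most $W^{-3}/c\le2W^{-2}$.

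Proposition 2.3 now gives

$$\bar P(\tau'>t)\ge G\Big(\frac{t+k}W+\frac{n_0}{W^3}\Big)-\frac3{W^2}.$$

Integrate over $0\le t\le n_0W^2$ and use $G(s)\le e^{-s/n_0}$. This yields

$$\bar E\tau'\ge\kappa W-k-n_0W^{-2}-n_0We^{-W}-3n_0\ge\kappa W-k-4n_0 .$$

Hence $\mu\ge(1-\alpha)\kappa W-2k-5n_0$. The claim follows from $k\le4n_0\log W$. ■

### E. Achievability - Scanning by Running Minima

**Policy *Scan*: $\pi_S(k)$**

Fix an integer $k\ge2$.

- *Vote.* Look $k$ times at each of locations 1, 2 and 3. Classify each as $I_1$ if its ratio $Z_k$ exceeds one, and as $I_2$ otherwise. Take the majority image to be the distractor. If that image is $I_1$, exchange the roles of the images below.
- *Scan.* Start fresh tapes, and give the locations independent uniform labels $V_1,\dots,V_W$. Always look at the location whose running minimum $M_n$ is largest. Break ties in favour of the smallest label.
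- *Stop.* Declare as the oddball the first location to receive $k$ looks in the scan.

The scan never takes more than $Wk$ looks.

*Proposition 2.5:* Under $H_i$ with $i\le W$, the vote fails with probability at most $2\beta^k$, and $\pi_S(k)$ errs with probability at most $(W+1)\beta^{k-1}$.

Let $M$ be the infimum of the ratios on the oddball's scan tape, and let $V=V_i$. There are variables $(N_j)_{j\ne i}$ which, given $(M,V)$, are i.i.d. with mean $\tilde\xi$. After a correct vote, location $j$ receives at most $N_j$ looks in the scan.

*Proof:* At least two of the three voting locations are distractors, so (2) bounds the failure of the vote.

The oddball's running minimum is never below $M$. Hence distractor $j$ can be chosen only if its own running minimum exceeds $M$, or equals $M$ and $V_j<V$. On tape $j$, let $N_j=\sigma_M$ if $V_j<V$, and $N_j=\sigma_M^+$ otherwise. These variables have the stated properties.

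If $N_j\ge k$, then $M$ is at most the value of $M_{k-1}$ on tape $j$. By independence, (3) and (1), this has probability at most $E_{\mathsf Q}M_{k-1}\le\beta^{k-1}$. A union bound gives the error estimate. ■

*Theorem 2.6:* Assume (I). For every $W\ge3$ and $0<\alpha<1$,

$$-13\,n_0\log W\ \le\ J_1(W,\alpha)-(1-\alpha)\kappa W\ \le\ 26\,n_0\log\frac W\alpha . \tag{8}$$

One policy meets both this upper bound and its counterpart for the case where $I_2$ is odd.

*Proof:* The lower bound is Proposition 2.4. For the upper bound take

$$k=1+\lceil3n_0\log(W/\alpha)\rceil\le5n_0\log(W/\alpha).$$

Then $\beta^{k-1}\le(\alpha/W)^3$, so $\pi_S(k)$ errs with probability at most $\alpha/W$. By Proposition 2.5 and Lemma 2.2(b), its mean delay is at most

$$3k+\big(k+(W-1)\kappa\big)+2\beta^kWk\le\kappa W+5k .$$

Now guess at once with probability $\alpha(1-1/W)$, and otherwise run $\pi_S(k)$. The error probability is at most $\alpha$, and the mean delay is at most $(1-\alpha)\kappa W+\kappa+5k$. The same analysis applies when $I_2$ is odd. ■

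Theorem 3.1 will show that $n_0\le8\kappa$. Thus

$$J_1(W,\alpha)=\kappa\big[(1-\alpha)W+O(\log(W/\alpha))\big],$$

with an absolute implied constant. The lower bound used only $H_1,\dots,H_W$. So (8) also holds when the observer is told that $I_1$ is odd, which is the single-probe problem of [6].

We next treat the transition to the regime of [2].

*Theorem 2.7:* Assume (I) and (II), with $f_1,f_2$ fixed. Let $W\to\infty$ and $\alpha\to0$ along any sequence. Put $b=\log(1/\alpha)$ and

$$\Theta=\frac b{D_1}+\max\Big\{\frac b{D_2},\ W\xi\Big\}.$$

Then, for every $m\ge1$,

$$J_m(W,\alpha)=(1+o(1))\,E\,\Theta^m. \tag{9}$$

One sequence of policies attains (9) for all $m$, and also attains its counterpart when $I_2$ is odd.

Suppose further that $b/(b+W)$ converges. Then for any policies in $\Delta(\alpha)$ that attain (9) with $m=1$, the variable $\tau/(b+W)$ under $\bar P$ has the same limit law as $\Theta/(b+W)$.

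*Proof:* Put $r=b+W$. Let $\Lambda_{i,j}$ be the log-likelihood ratio of $H_i$ against $H_j$.

*Step 1: the likelihood ratios.* Work under $H_i$ with $i\le W$. The successive values of $\log(f_1/f_2)$ at the oddball form an i.i.d. sequence with mean $D_1$. The successive values $U_t$ of $\log(f_2/f_1)$ at the distractors, pooled in the order observed, form an i.i.d. sequence with mean $D_2$. Extend both sequences by independent copies after the policy stops.

Fix $K<\infty$ and a positive sequence $l=o(r)$. By the strong law, the first $Kr$ partial sums of either sequence are uniformly within $o_P(r)$ of their means. Moreover, the sum of any $l$ of the first $Kr$ values $|U_t|$ is at most

$$lc+\sum_{t\le Kr}|U_t|\,\mathbf 1\{|U_t|>c\}.$$

Choosing $c\to\infty$ with $lc=o(r)$ shows that this is $o_P(r)$.

Now $H_j$ differs from $H_i$ only at locations $i$ and $j$. The hypothesis $H_{W+j}$ differs from $H_i$ everywhere except at $i$ and $j$, and $H_{W+i}$ differs everywhere. So on the event that at most $Kr$ looks are taken,

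$$\begin{aligned}\Lambda_{i,j}&=D_1\tau_{\rm o}+o_P(r),\\ \Lambda_{i,W+j}&=D_2\tau_{\rm d}+o_P(r),\\ \Lambda_{i,W+i}&=D_1\tau_{\rm o}+D_2\tau_{\rm d}+o_P(r).\end{aligned} \tag{10}$$

These estimates hold simultaneously for all distractors $j$ with at most $l$ looks, and uniformly over policies.

*Step 2: the lower bound.* Pass to a subsequence on which $b/r\to\theta$. Then $\Theta/r$ converges, with all moments, to

$$\Theta^*=\theta/D_1+\max\{\theta/D_2,\ (1-\theta)\xi\}.$$

For a policy in $\Delta(\alpha)$, a change of measure and a union bound give

$$P_i\Big(d=i,\ \min_{j\ne i}\Lambda_{i,j}\le b-\sqrt r\Big)\le2We^{b-\sqrt r}\alpha=2We^{-\sqrt r}\to0 .$$

Fix $x>0$. On $\{\tau\le xr\}$, some distractor receives at most $xr/(W-1)=o(r)$ looks. Apply (10) to it. For every $\epsilon>0$, outside an event of vanishing probability, $\tau\le xr$ implies

$$\tau_{\rm o}\ge(\theta/D_1-\epsilon)r,\qquad \tau_{\rm d}\ge(\theta/D_2-\epsilon)r .$$

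It then also implies $\tau_{\rm d}\le(y+\epsilon)r$, where $y=x-\theta/D_1$.

If $y<\theta/D_2$, these bounds conflict for small $\epsilon$, so $\bar P(\tau\le xr)\to0$. If $y\ge\theta/D_2$ and $\theta<1$, Proposition 2.3 with $k=\lceil3n_0\log W\rceil$ gives

$$\limsup\bar P(\tau\le xr)\le1-G\Big(\frac{y+\epsilon}{1-\theta}\Big).$$

In the remaining case, $\Pr(\Theta^*>x)=0$. Letting $\epsilon\downarrow0$, we have in all cases

$$\liminf\bar P(\tau>xr)\ge\Pr(\Theta^*>x). \tag{11}$$

Fatou's lemma gives the lower bound in (9).

*Step 3: a policy.* Fix $\epsilon\in(0,1)$ and let $k=1+\lceil3n_0\log W\rceil$. Repeat the following round with fresh tapes and labels, exchanging $D_1$ and $D_2$ if the vote says that $I_2$ is odd.

- Run $\pi_S(k)$ to obtain a candidate hypothesis.
- Look $\lceil(b+\epsilon r)/D_1\rceil$ more times at the candidate location.
- Cycle through the other locations until they have together received at least $(b+\epsilon r)/D_2$ looks, counting the scan.
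- Accept if the candidate's log-likelihood ratio against every other hypothesis is at least $b+\log(4W)$. Use only this round's data after the vote.

Let $R$ be the length of a round under $H_i$, $i\le W$, and write $\|R\|_m=(E_iR^m)^{1/m}$. The candidate is wrong with probability $O(W^{-2})$, and $R=O(r\log W)$ always. That event therefore contributes $o(r)$ to $\|R\|_m$. When the candidate is right,

$$R\le4k+2+\frac{b+\epsilon r}{D_1}+\max\Big\{\frac{b+\epsilon r}{D_2},\ N\Big\},\qquad N=\sum_{j\ne i}\min(N_j,k).$$

Hoeffding's inequality, conditionally on $(M,V)$, gives $\|(N-W\tilde\xi)^+\|_m=O(k\sqrt W)=o(r)$. By Lemma 2.2(b),

$$\|R\|_m\le\|\Theta\|_m+\epsilon r(1/D_1+1/D_2)+o(r). \tag{12}$$

In particular $R=O_P(r)$. When the candidate is right, each distractor receives at most $k+O(1+r/W)=o(r)$ looks. By (10), all the log-likelihood ratios in the acceptance test are then at least $b+\epsilon r-o_P(r)$. So the probability $q$ that a round ends without acceptance tends to zero. This holds uniformly over all $2W$ hypotheses, by the same argument with the images exchanged.

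By a change of measure, a round accepts a given false hypothesis with probability at most $\alpha/(4W)$. Once $q\le1/2$, the mean number of rounds is at most two, and the policy belongs to $\Delta(\alpha)$.

The rounds are independent, so Minkowski's inequality gives $\|\tau\|_m\le\|R\|_m/(1-q^{1/m})$. Let $\epsilon$ tend to zero slowly enough that $q$ still tends to zero. This choice does not depend on $m$, and (12) completes the proof of (9).

*Step 4: the limit law.* By (11) and dominated convergence,

$$\int_0^\infty\big(\Pr(\Theta^*>x)-\bar P(\tau>xr)\big)^+dx\to0.$$

If also $\bar E\tau/r\to E\Theta^*$, the integral of the absolute difference tends to zero. This implies convergence in law. ■

The maximum in $\Theta$ arises because looks spent on distractors during the search also help to rule out the reversed displays.

When $b\gg W$, the delay is asymptotically $b(1/D_1+1/D_2)$. This agrees with the large-$W$ limit of the metric in [2, Th. 3.1]. When $b\ll W$, the delay is asymptotically distributed as $W\xi$, and the relative entropies drop out.

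## III. An Application to Visual Search

By Theorem 2.6, the optimal search time grows with the size of the display at slope $(1-\alpha)\kappa$. The accuracy enters the slope only through a factor common to all image pairs. The neuronal metric for large displays at fixed accuracy is therefore $1/\kappa$.

Write $\kappa_{12}=\kappa$, and let $\kappa_{21}$ be the same quantity with the images exchanged.

*Theorem 3.1:* Assume (I). Then

$$\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\ \le\ \frac1\kappa\ \le\ \min\Big\{\int|f_1-f_2|,\ \ 4\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\Big\}. \tag{13}$$

Moreover $L\le1/\kappa\le2L$, and $L$ has the symmetric form

$$L=\exp\Big(-\sum_{n\ge1}\frac1n\int\min\{f_1^{\otimes n},f_2^{\otimes n}\}\Big). \tag{14}$$

Consequently $\tfrac12\le\kappa_{12}/\kappa_{21}\le2$.

*Proof:* Lemma 2.2(c) gives $L\le1/\kappa$. The Cauchy–Schwarz inequality in (4) gives $1/\kappa\le2L$.

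Spitzer's identity [18] states that, for a real random walk $S_n$ and $0\le t<1$,

$$\sum_{n\ge0}t^nE\,e^{\min(0,S_1,\dots,S_n)}=\exp\Big(\sum_{n\ge1}\frac{t^n}nE\,e^{\min(0,S_n)}\Big).$$

Apply it under $\mathsf Q$ with increments $\max\{\log(f_1/f_2),-c\}$. Let $c\to\infty$ and then $t\uparrow1$. The left side becomes $\sum_nE_{\mathsf Q}M_n=1/L$, and (14) follows.

The $n$th integral in (14) is at least $(1-\frac12\int|f_1-f_2|)^n$. Hence $2L\le\int|f_1-f_2|$, which gives the first upper bound in (13).

It remains to show that $2(1-\beta)\le1/\kappa\le8(1-\beta)$, since $\int(\sqrt{f_1}-\sqrt{f_2})^2=2(1-\beta)$. All expectations below are under $\mathsf Q$.

Let $\nu=\inf\{n:Z_n<1\}$ and $Y=Z_\nu\in[0,1)$. With $u(\infty)=0$, the strong Markov property gives

$$u(z)=u(1)+E\,u(z/Y),\qquad0<z\le1. \tag{15}$$

Integrating (15) shows that $L=(1-EY)/u(1)$. Next multiply (15) by $u(z)$ and integrate. Since $\int u(z/Y)^2dz=Y\int u^2$, the Cauchy–Schwarz inequality gives

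$$\int u^2\le u(1)\int u+E\sqrt Y\int u^2 .$$

Combine these two facts with (4), $1/\kappa\le 2L$, and $1-Y\le2(1-\sqrt Y)$. We obtain

$$\frac{2(1-E\sqrt Y)}{u(1)}\le\frac1\kappa\le\frac{4(1-E\sqrt Y)}{u(1)}. \tag{16}$$

The process $\sqrt{Z_n}+(1-\beta)\sum_{l<n}\sqrt{Z_l}$ is a martingale. Stopping it at $\nu\wedge n$ and letting $n\to\infty$, with the help of (1), gives

$$1-E\sqrt Y=(1-\beta)S,\qquad S=E\sum_{l<\nu}\sqrt{Z_l}.$$

Since $Z_l\ge1$ before $\nu$, we have $S\ge u(1)$.

For an upper bound on $S$, take $x\ge1$. Reversing the order of the first $l$ observations shows that

$$\mathsf Q(\nu>l,\ Z_l\ge x)=\mathsf Q\Big(Z_l=\max_{j\le l}Z_j,\ Z_l\ge x\Big).$$

Summed over $l$, the right side is the mean number of weak records of size at least $x$. For $x=1$ this number is $u(1)$. For $x>1$, restart the process at its first entrance to $[x,\infty)$. By (3), the mean number is at most $u(1)/x$. Hence

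$$S\le u(1)+\int_1^\infty\frac{u(1)}{y^2}\,dy=2u(1).$$

Substituting $u(1)\le S\le2u(1)$ in (16) completes the proof. ■

As an example, suppose that each look reports the wrong image with probability $p\in(0,\frac12)$. Then $\log Z_n$ is a scaled simple random walk, and

$$u(z)=\frac1{1-2p}\Big(1+\Big\lfloor\frac{\log(1/z)}{\log((1-p)/p)}\Big\rfloor\Big),\qquad\kappa=\frac1{2(1-2p)^2}.$$

*d) Poisson Spike Trains and the $L_1$ Metric:* As in [2], let each slot have duration $T$. Let an observation consist of finitely many independent Poisson spike trains, with rate vector $\mathbf R_1$ or $\mathbf R_2$. We assume $\mathbf R_1\ne\mathbf R_2$ and allow zero rates. Put

$$A=\sum_\ell\big(R_1(\ell)-R_2(\ell)\big)^+,\qquad B=\sum_\ell\big(R_2(\ell)-R_1(\ell)\big)^+,$$

$$\eta=\sum_\ell\Big(\sqrt{R_1(\ell)}-\sqrt{R_2(\ell)}\Big)^2 .$$

Thus $A+B=\|\mathbf R_1-\mathbf R_2\|_1$. In units of time, the search times per item are $t_{12}=T\kappa_{12}$ and $t_{21}=T\kappa_{21}$.

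*Theorem 3.2:* In this Poisson model, for every $T>0$,

$$\max\Big\{\frac1{\max(A,B)+B},\ \frac1{4\eta}\Big\}\ \le\ t_{12}\ \le\ \frac1\eta+\frac T2. \tag{17}$$

*Proof:* Here $\beta=e^{-T\eta/2}$. The two bounds involving $\eta$ follow from (13) and the inequalities $x/(1+x)\le1-e^{-x}\le x$.

For the remaining bound, put $C=\max(A,B)$. Generate the spike trains by superposing common spikes, of rates $\min(R_1(\ell),R_2(\ell))$, and independent extra spikes. The extra spikes have total rate $A$ under $\mathsf P$ and total rate $B$ under $\mathsf Q$.

Take a stopping time with $E_{\mathsf Q}\sigma\le s$. Let $\zeta\in[0,\infty]$ be the value of $T\sigma$ on the common spikes alone. The rule behaves identically on the two inputs until the first extra spike. Therefore

$$\mathsf P(\sigma<\infty)\ge E\,e^{-C\zeta},\qquad Ts\ge E\,\phi(\zeta),\qquad\text{where }\phi(t)=\int_0^te^{-Bx}dx .$$

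The curve $t\mapsto(\phi(t),e^{-Ct})$ has slope $-Ce^{-(C-B)t}$, which is nondecreasing in $t$. It is therefore the graph of a convex nonincreasing function $g$, which we extend by zero from $\phi(\infty)$ onwards.

Jensen's inequality and Lemma 2.2(a) give $G(s)\ge g(Ts)$. Hence

$$t_{12}=T\int_0^\infty G\ \ge\int_0^\infty g=\int_0^\infty e^{-Ct}e^{-Bt}\,dt=\frac1{C+B}.\qquad■$$

Define the *selectivity* of the population as $\chi=\eta/\|\mathbf R_1-\mathbf R_2\|_1$. It is the average of the contrasts

$$\frac{|\sqrt{R_1(\ell)}-\sqrt{R_2(\ell)}|}{\sqrt{R_1(\ell)}+\sqrt{R_2(\ell)}},$$

weighted by $|R_1(\ell)-R_2(\ell)|$. So $0<\chi\le1$, and $\chi=1$ exactly when every neuron with unequal rates is silent for one of the images.

*Corollary 3.3:* In the Poisson model the following hold.

(a) If $\sum_\ell R_1(\ell)\ge\sum_\ell R_2(\ell)$, then $1/t_{12}\le\|\mathbf R_1-\mathbf R_2\|_1$. If also $\chi=1$, then

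$$\frac1{\|\mathbf R_1-\mathbf R_2\|_1}\ \le\ t_{12}\ \le\ \frac1{\|\mathbf R_1-\mathbf R_2\|_1}+\frac T2. \tag{18}$$

(b) For all distinct rate vectors, the average $\bar t=(t_{12}+t_{21})/2$ over the two choices of oddball satisfies

$$\frac{\max\{3,\ 1/\chi\}}{4\,\|\mathbf R_1-\mathbf R_2\|_1}\ \le\ \bar t\ \le\ \frac1{\chi\,\|\mathbf R_1-\mathbf R_2\|_1}+\frac T2 .$$

*Proof:* The condition in (a) is $A\ge B$, so (17) gives (a). For (b), apply (17) in both directions. One of the denominators $C+B$ and $C+A$ equals $A+B$, and the other is at most $2(A+B)$. ■

Equation (18) gives the $L_1$ metric of Sripati and Olson a decision-theoretic meaning. For fully selective neurons, short slots and an oddball at least as active as the distractor, it is the optimal search speed, with constant one. For such a population with $A,B>0$, both relative entropies are infinite.

Part (b) shows how far this explanation extends. For short slots, the optimal speed is within constant factors of the $L_1$ distance exactly when $\chi$ is bounded away from zero.

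The factor two in Theorem 3.1 cannot be improved. Take one neuron that fires at rate $R$ for $I_1$ and is silent for $I_2$. Then $t_{12}\to1/R$ as $T\to0$, by (18). With the images exchanged, $u$ equals the constant $1/(1-e^{-RT})$ on $(0,1]$, so $t_{21}\to1/(2R)$.

These results assume a known pair of images, cost-free shifts of gaze, and an answer that names both the location and the image. At the value $W=6$ used in [1], the remainder bound in (8) exceeds the leading term, and we have not refitted those data. The sharp prediction concerns the slope of search time against the number of items.
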